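\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\TV}{d_{\rm TV}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{\hfill\rule{2mm}{2mm}\par\medbreak}

\begin{document}
\title{Subgaussian learning problems are gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that learning in a convex $L$-subgaussian class, with noise that is merely orthogonal to the span of the class, is equivalent to linear regression with a gaussian design and independent gaussian noise. Once the noise level exceeds a local entropy fixed point, each problem can be simulated from the other at the cost of a constant factor in the sample size and in the noise level. The equivalence therefore holds for every loss function. For gaussian classes even these factors disappear: an explicit random linear map turns $N$ observations of an arbitrary target into $(1-\eta)N$ observations whose law is contiguous to the gaussian linear model. None of the estimates depends on the dimension.
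\end{abstract}

\section{Introduction}

This article compares two statistical problems. In the first, one is given a class $F$ of functions on a probability space $(\Omega,\mu)$ and $N$ independent copies of $(\omega,Y)$, where $\omega$ has law $\mu$ and $Y$ is an unknown target. The task may be to predict $Y$ almost as well as the best function in $F$, to estimate that function in some norm, or to test a hypothesis about it. The second problem is linear regression with a standard gaussian design and independent gaussian noise. Much more is known about the second problem, and results are usually carried over to the first one at a time. Our aim is to carry all of them over at once.

We assume that $\Omega$ is a standard Borel space, that $\mu$ is known, and that $F\subset L_2(\mu)$ is compact, convex and contains $0$. The span of $F$ has a finite dimension $n$, which is arbitrary and appears in none of the estimates.

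\begin{Definition}
The class $F$ is $L$-subgaussian if $\|f-h\|_{p}\le L\sqrt p\,\|f-h\|_{2}$ for all $f,h\in F$ and $p\ge2$.
\end{Definition}

Every function in ${\rm span}(F)$ is a multiple of some $f-h$, so the inequality holds on the whole span. Let $X=X(\omega)\in\R^n$ list the values of an orthonormal basis of the span. Then $F=\{\inr{t,X}:t\in T\}$ for a compact convex set $T\subset\R^n$. We call $F$ {\it gaussian} if $X$ is a standard gaussian vector. Every target in $L_2$ can be written as
\begin{equation}\label{eq:target}
Y=\inr{\theta,X}+W,\qquad \theta=\E YX,\qquad \E WX=0,
\end{equation}
and the excess squared risk of $\inr{a,X}$ relative to $F$ is $|a-\theta|^2-{\rm dist}^2(\theta,T)$. The `noise' $W$ need not be independent of $X$. It may even be a deterministic function of all $n$ coordinates.

Write $B_2^n$ for the Euclidean unit ball and $\cM(A,s)$ for the largest cardinality of an $s$-separated subset of $A$.

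\begin{Definition}
Let $e(s)=\sup_{t\in T}\log\cM(T\cap(t+4sB_2^n),s/2)$, and set
$$
\gamma_M(c)=\inf\{s>0:e(s)\le c^2s^2N\},\qquad \gamma_Q(c)=\inf\{s>0:e(s)\le c^2N\}.
$$
\end{Definition}

Improving on the bounds by gaussian averages in \cite{LM}, Mendelson proved the following.

\begin{Theorem}\label{thm:men} \cite{Men}
Let $F$ be $L$-subgaussian and let $q>2$. For targets with $\theta\in T$ and $\|W\|_q\le\sigma$, there is a procedure whose excess risk is, with high probability, at most $C\max\{\gamma_M^2(c/\sigma),\gamma_Q^2(c)\}$, plus a term that is doubly exponentially small in $N$. If $F$ is centrally symmetric, this is optimal up to the values of the constants, even for independent gaussian noise.
\end{Theorem}

This answer involves $\mu$ only through the geometry of $T$. It is also the same for the worst orthogonal noise as for independent gaussian noise. Both facts come from computing the rate, and the computation is specific to the $L_2$ error. The later upper bounds of Lugosi and Mendelson \cite{LuM} and of Bartl and Mendelson \cite{BM} allow heavy tails and general targets, but they too concern the excess risk and the $L_2$ error. For other losses there is often no formula to compare.

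\begin{Question}\label{qu}
Is a subgaussian learning problem equivalent to the gaussian linear model over the same set $T$, regardless of how the error is measured?
\end{Question}

\begin{Definition}
Fix $q>4$, a set $\Theta\subset\R^n$, a space of actions $a$ and a measurable loss $\ell(a,\theta)$. A procedure is a randomized map from samples to actions.

Let $\cE_\mu(N,\sigma,\delta)$ be the infimum of the numbers $x$ for which some procedure, given $N$ observations, has loss at most $x$ with probability at least $1-\delta$, for every target \eqref{eq:target} with $\theta\in\Theta$ and $\|W\|_q\le\sigma$.

Define $\cE_G(N,\sigma,\delta)$ in the same way for the {\rm gaussian model}. In that model $X$ is standard gaussian, and $W$ is centred gaussian, independent of $X$, with an unknown variance that is at most $\sigma^2$.
\end{Definition}

Our first result answers Question \ref{qu}.

\begin{Theorem}\label{thm:main}
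Let $F$ be $L$-subgaussian and let $q>4$. There are constants $c_0,\dots,c_3$, depending on $L$ and $q$ alone, with the following property. Let $r>\gamma_Q(c_0)$, $\Theta\subset T+rB_2^n$ and $\sigma\ge0$, and put $\bar\sigma=c_1(\sigma+r)$. Then for every loss and every $0<\delta<1$,
\begin{align}
\cE_\mu\bigl(N,\sigma,c_2(\delta+1/N)^{c_3}\bigr)&\le\cE_G\bigl(\lceil N/3\rceil,\bar\sigma,\delta\bigr),\label{eq:upper}\\
\cE_\mu(N,\bar\sigma,\delta)&\ge\cE_G(2N,\sigma,\delta+c_2/N).\label{eq:lower}
\end{align}
\end{Theorem}

When $\sigma\ge r$, the sample sizes and noise levels in the two bounds differ only by constant factors. The lower bound holds for each measure $\mu$, and not just for the worst one. Hence, in this range, all $L$-subgaussian classes with the same $L_2$ geometry pose the same problem, whatever the loss. The choice $\Theta=T$ gives the targets of Theorem \ref{thm:men}, and larger sets $\Theta$ allow misspecification.

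Both inequalities are proved by transforming the data, in a way that does not depend on the loss. One can also transform the data into an observation from the gaussian sequence model.

\begin{Theorem}\label{thm:white}
Let $F$, $q$, $r$, $\Theta$ and $\sigma$ be as above, and let $0<\delta<1$. There are constants $c_1,c_2,c_3$, depending on $L$, $q$ and $\delta$ alone, and a randomized map from samples of size $N$ to $\R^n$, with the following property. For every target with $\theta\in\Theta$ and $\|W\|_q\le\sigma$, the law $Q$ of the output and the measure $P=\cN(\theta,c_1(\sigma+r)^2I/N)$ satisfy, for every event $A$,
$$
|Q(A)-P(A)|\le\delta+c_2N^{-c_3}\qquad\text{and}\qquad Q(A)\le c_2(P(A)+1/N)^{c_3}.
$$
\end{Theorem}

Thus any estimator, test or confidence set for the sequence model can be used in any subgaussian class. For example, the local entropy bound for the sequence model \cite{Bir,Ney} gives the rate in Theorem \ref{thm:men} without the additional term, for $q>4$, any fixed confidence level and large $N$. The subgaussian assumption matters here: Theorem \ref{thm:nec} shows that it cannot be replaced by an $L_q$--$L_2$ norm equivalence for any finite $q$.

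\vskip0.3cm

The core of the article is a sharper result for gaussian classes. It needs no assumption on $\theta$ and holds at every noise level.

\begin{Definition}\label{def:mix}
Let $m<N$ and $\tau>0$. Choose disjoint sets $I_1,\dots,I_m\subset\{1,\dots,N\}$ of cardinalities
$$
b_j=1+\left\lfloor\frac{N-m}{2\sqrt{mj}}\right\rfloor .
$$
This is possible because $\sum_{j\le m}j^{-1/2}\le2\sqrt m$. Given $(X_i,Y_i)_{i=1}^N$, form the $m\times(n+1)$ matrix with rows
$$
\frac1{\sqrt{b_j}}\sum_{i\in I_j}\eps_i(X_i,Y_i)+(0,\tau g_j),
$$
and multiply it on the left by a Haar distributed matrix $O\in O(m)$. Here the $\eps_i$ are random signs, the $g_j$ are standard gaussian, and all the auxiliary variables are independent. The rows of the product form the {\rm mixed sample}.
\end{Definition}

\begin{Theorem}\label{thm:mix}
Let $q>4$, $L\ge1$ and $0<\eta<1$. There are constants $c_1,c_2$, depending on these three numbers alone, with the following property. Let $X$ be a standard gaussian vector in $\R^n$ and let $Y$ be as in \eqref{eq:target}. Let $m\le(1-\eta)N$ and $v=\E W^2+\tau^2$, and suppose that $\|W\|_q\le L\sqrt v$ and $\tau^2\ge m^{-1/50}v$.

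Let $Q$ be the law of the mixed sample. Let $P$ be the law of $m$ observations from the gaussian model with coefficient vector $\theta$ and noise variance $v$. Then for every event $A$,
\begin{equation}\label{eq:contig}
Q(A)\le c_1(P(A)+1/m)^{c_2},\qquad P(A)\le c_1(Q(A)+1/m)^{c_2},
\end{equation}
and
\begin{equation}\label{eq:tv}
|Q(A)-P(A)|\le c_1\left(\frac mN+m^{-c_2}\right).
\end{equation}
\end{Theorem}

One may take $\tau=m^{-1/200}\|W\|_2$ when $m$ is large. So, after giving up an $\eta$-fraction of the sample size and increasing the variance by a factor of $1+o(1)$, {\it an assertion holds with probability tending to one for the mixed sample if and only if it does so in the gaussian model}. This is true however fast $n$ grows with $N$.

In particular, consider all targets with $\|W\|_2\le\sigma$ and $\|W\|_q\le L\sigma$, where $L\ge\sqrt q$, and take $\tau=\eta\sigma$. For every $\Theta$ and every loss, the minimax error for these targets at failure probability $\delta'=C(\delta+1/N)^c$ lies between
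$$
\cE_G(N,\sigma,\delta')\qquad\text{and}\qquad\cE_G\bigl(\lfloor(1-\eta)N\rfloor,(1+\eta)\sigma,\delta\bigr).
$$
Therefore sharp constants and thresholds attained in the gaussian model are attainable for nonlinear and heteroscedastic targets as well.

For instance, in the gaussian model SLOPE estimates a $k$-sparse vector with squared error at most $(2+o(1))\sigma^2k\log(n/k)/N$, provided that $k/n\to0$ and $k\log n/N\to0$ \cite{SC}. Applied to the mixed sample, with $\eta\to0$ slowly, it does the same for every target with a $k$-sparse $\theta$, $\|W\|_2=\sigma$ and $\|W\|_q\le L\sigma$. Mixing takes polynomial time. It also commutes with linear changes of coordinates in $\R^n$, so it requires no knowledge of the covariance of the design.

\subsection{The idea of the proof}

The relative entropy between the original sample and the gaussian model is typically of order $N$ or larger. The information responsible for this is lost when the rows are rotated. We prove that by a Lindeberg argument, starting from a gaussian matrix and replacing its rows one at a time.

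\begin{description}
\item{$\bullet$} Suppose that $j$ gaussian rows remain, forming a matrix $\mathbf G$. Replacing one of them by a row with density $1+h$ has the same effect on a rotation invariant function as multiplying the measure by $1+R$, where $R=\int_{S^{j-1}}h(\mathbf G^{\top}u)\,du$.
\item{$\bullet$} Orthogonality and the random signs remove the terms of degree less than $4$ from the Hermite expansion of $h$. A H\"older inequality for correlated gaussian vectors then gives $\|R\|_p\lesssim p/j$, in every dimension.
\item{$\bullet$} Since this bound is linear in $p$, each replacement changes the {\it logarithm} of the probability of an event by a factor of $1+O(1/j)$.
\item{$\bullet$} The series $\sum1/j$ diverges. However, averaging $b$ observations divides the fourth cumulants by $b$. The block sizes are chosen so that $\sum1/(jb_j)$ is bounded while few observations are lost.
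\end{description}

To pass between a subgaussian design and a gaussian one, we use a martingale coupling supplied by van Handel's comparison theorem \cite{vH}. Exchanging one design for the other through this coupling destroys any independence of the noise, but it preserves orthogonality. Theorem \ref{thm:mix} then restores independence.

\section{Preliminaries}\label{sec:pre}

The letters $c,C$ denote positive constants that depend only on the parameters $L,q,\eta,\delta$ allowed in the statement being proved. They may differ between occurrences. By adjusting constants, we may always assume that $N$ and $m$ are large. The standard gaussian measure on $\R^d$ is denoted by $\cN_d$.

Let $U_\rho f(x)=\E f(\rho x+\sqrt{1-\rho^2}\,G)$, where $G$ has law $\cN_d$. Then $U_\rho=\sum_k\rho^k\Pi_k$, where $\Pi_k$ is the projection onto the $k$-th Hermite chaos. We use the following standard facts; see \cite{Jan}. The operator $U_\rho$ commutes with conditioning on an orthogonal projection of $G$. Hypercontractivity states that
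\begin{equation}\label{eq:hyper}
\|U_\rho f\|_2\le\|f\|_{p}\qquad\text{if }1<p\le2\text{ and }\rho^2\le p-1 .
\end{equation}
The orthonormal Hermite polynomials are $H_i(w)=\E(w+\sqrt{-1}\,g)^i/\sqrt{i!}$, and they satisfy
\begin{equation}\label{eq:hermite}
|H_i(w)|\le2^i(1+|w|)^i,\qquad\sum_{i\ge0}\rho^{2i}H_i^2(w)=\frac{1}{\sqrt{1-\rho^4}}\exp\left(\frac{\rho^2w^2}{1+\rho^2}\right).
\end{equation}

We also need two further results. The first is a special case of an inequality of Chen, Dafnis and Paouris.

\begin{Theorem}\label{thm:cdp} \cite{CDP}
Let $V_1,\dots,V_p$ be jointly gaussian vectors, each with law $\cN_d$, whose joint covariance matrix is at most $2I$. Then $\E\prod_i|f(V_i)|\le\|f\|_2^p$ for every $f\in L_2(\cN_d)$.
\end{Theorem}

The second is van Handel's strengthening of Talagrand's subgaussian comparison theorem \cite{Tal}. It builds on a tensorization argument of J. Liu.

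\begin{Theorem}\label{thm:vh} \cite{vH}
There is an absolute constant $c>0$ with the following property. Let $Z$ be a centred random vector in $\R^n$ such that $Pr(|\inr{t,Z}|>x)\le2e^{-x^2/2}$ for all unit vectors $t$ and all $x>0$. Then $\E\varphi(cZ)\le\int\varphi\,d\cN_n$ for every convex function $\varphi$.
\end{Theorem}

Apply this to a multiple of $\eps X$, where $\eps$ is a random sign independent of $\omega$. By Strassen's theorem \cite{Str}, convex domination is realized by a martingale coupling. Hence there are $\kappa\le CL$ and a joint law of $(\eps,\omega,G)$ under which $G$ has law $\cN_n$ and
\begin{equation}\label{eq:coupling}
\E(G\mid\eps,\omega)=\eps X/\kappa .
\end{equation}
This law depends only on $\mu$ and $F$.

The next lemma provides a rough estimate of $\theta$, and it is the only place where $\gamma_Q$ enters. The estimator is the one used in \cite{Men}. The simplex argument in the proof allows us to treat all scales together.

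\begin{Lemma}\label{lem:pilot}
If $c_0=c_0(L)$ is small enough and $r>\gamma_Q(c_0)$, there is an estimator $\hat t$, based on $\lceil N/2\rceil$ observations, such that
$$
Pr\bigl(|\hat t-\theta|\le C(\sigma+r)\bigr)\ge1-C/N
$$
whenever $\theta\in T+rB_2^n$ and $\|W\|_4\le\sigma$.
\end{Lemma}

\proof Put $k=c_0^2N$; we may assume that $k\ge1$. By convexity the function $e$ is non-increasing, so $e(s)\le k$ for $s\ge r$. Let $V$ be a maximal $2r$-separated subset of $T$, and fix $v_0\in V$ with $|v_0-\theta|\le3r$. For $j\ge1$ set
$$
S_j=\left\{\frac{v-v_0}{|v-v_0|}:\ v\in V,\ 2^jr\le|v-v_0|<2^{j+1}r\right\},
$$
and let $S=\bigcup_jS_j$. Write $w(A)=\E\sup_{s\in A}|\inr{G,s}|$. We claim that $w(S)\le C\sqrt k$.

Iterating the bound on $e$ shows that for $R\ge\rho\ge r/2$, the set $T\cap(v_0+RB_2^n)$ is covered by $(2R/\rho)^{Ck}$ balls of radius $\rho$. A ball of radius $r/2$ contains at most one point of $V$. Therefore $\log|S_j|\le Ckj$, and Dudley's integral gives $w(S_j)\le C\sqrt k$.

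Let $d=\lceil k\rceil$. If $\dim T<d$, the claim is clear. Otherwise take a $d$-dimensional simplex of maximal volume in $T$, and let $h$ be its smallest height. By maximality, $T$ lies within distance $h$ of the affine hull of the corresponding facet. The inradius of the simplex is at least $h/(d+1)$. It is also less than $4r$, because a $d$-dimensional ball of radius $4r$ contains an $r/2$-separated set of $8^d>e^k$ points. Thus there is a subspace $E$ of dimension less than $d$ such that $|P_{E^\perp}s|\le8(d+1)2^{-j}$ for all $j$ and all $s\in S_j$. It follows that
$$
w\Bigl(\bigcup_{j>d}S_j\Bigr)\le\sqrt d+C\sum_{j>d}d\,2^{-j}\sqrt{kj}\le C\sqrt k .
$$
By gaussian concentration, $w(\bigcup_{j\le d}S_j)\le C\sqrt k+C\sqrt{\log(d+1)}$. This proves the claim.

Let $\|\cdot\|_*$ be the empirical $L_2$ norm. By \cite{MPT}, if $w(S)\le c(L)\sqrt N$, then with probability at least $1-2e^{-cN}$ one has $\|\inr{s,X}\|_*^2\ge1/2$ for all $s\in S$. Let $\hat t$ minimize $\|Y-\inr{v,X}\|_*$ over $V$. On that event,
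$$
|\hat t-v_0|^2\le2\|\inr{\hat t-v_0,X}\|_*^2\le8\|Y-\inr{v_0,X}\|_*^2 .
$$
Since $\|Y-\inr{v_0,X}\|_4\le\sigma+6Lr$, Chebyshev's inequality shows that the right-hand side is at most $16(\sigma+6Lr)^2$ with probability at least $1-2/N$.
\endproof

\section{The upper bound}

We begin with Theorem \ref{thm:mix}. The change of variables $(x,y)\mapsto(x,(y-\inr{\theta,x})/\sqrt v)$ is linear, so it commutes with mixing, up to rescaling $\tau$. We may therefore assume that $\theta=0$ and $v=1$. Absorbing the signs, we may also assume that the pair $(X,W)$ is symmetric.

Let $\nu_b$ be the law of
$$
(\bar X,V)=\Bigl(\frac1{\sqrt b}\sum_{i=1}^bX_i,\ \frac1{\sqrt b}\sum_{i=1}^bW_i+\tau g\Bigr).
$$
This is a symmetric measure on $\R^{n+1}$ with identity covariance, and $\bar X$ has law $\cN_n$. By Khintchine's inequality, $\|V\|_q\le\sqrt q(L+1)$ for every $b$. Before the rotation, the rows of the matrix are independent and the $j$-th row has law $\nu_{b_j}$.

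The few rows that come from very large blocks are handled by a local limit theorem.

\begin{Lemma}\label{lem:clt}
$\TV(\nu_b,\cN_{n+1})\le C\tau^{-2}b^{-2/5}$.
\end{Lemma}

\proof Fix $t\in\R$ and write $\E(\exp(\sqrt{-1}\,tW/\sqrt b)\mid X)=z+\varphi(X)$, where $z$ is a constant and $\E\varphi=0$. Then $|z|\le1$ and $\|\varphi\|_2\le|t|/\sqrt b$. Because $\E WX=0$, the linear term of the exponential does not contribute to $\Pi_1\varphi$, and so $\|\Pi_1\varphi\|_2\le Ct^2/b$. Consequently,
$$
\|U_\rho\varphi\|_2\le C\rho t^2/b+\rho^2|t|/\sqrt b .
$$
The conditional characteristic function of $b^{-1/2}\sum_iW_i$ given $\bar X$ is
$$
\chi_t=\sum_{I\subset\{1,\dots,b\}}z^{b-|I|}\,\E\Bigl(\prod_{i\in I}\varphi(X_i)\Bigm|\bar X\Bigr).
$$
Let $|I|=k\ge1$. The conditional expectation above is obtained by conditioning on $k^{-1/2}\sum_{i\in I}X_i$ and then applying $U_\rho$ with $\rho^2=k/b$. These two operations commute, so its $L_2$ norm is at most $\|U_\rho\varphi\|_2^k$. Since $\binom bk\le(eb/k)^k$, we obtain
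$$
\|\chi_t-z^b\|_2\le\sum_{k\ge1}x^k,\qquad\text{where }x=C(1+t^2)/\sqrt b .
$$
By symmetry and Taylor's formula, $|z^b-e^{-(1-\tau^2)t^2/2}|\le Ct^4/b$. Characteristic functions are bounded by $1$, so whether or not $x\le1/2$,
$$
\|\chi_t-e^{-(1-\tau^2)t^2/2}\|_2\le C(1+t^2)/\sqrt b .
$$
Let $D$ be the difference between the conditional density of $V$ given $\bar X$ and the standard gaussian density. By Plancherel's theorem,
$$
\E\int D^2(w)\,dw\le\frac Cb\int(1+t^2)^2e^{-\tau^2t^2}dt\le\frac{C}{b\tau^5}=:y^2 .
$$
The Cauchy--Schwarz and Chebyshev inequalities give $\E\int|D|\le\sqrt{2K}\,y+2/K^2$ for every $K>0$. Take $K=y^{-2/5}$.
\endproof

Most rows come from small blocks and are far from gaussian. For these rows we need estimates on the smoothed density. Set
$$
\alpha=\min\{5,(q+4)/2\},\qquad p_0=\min\{2,q/\alpha\},
$$
so that $4<\alpha\le5$, $p_0>1$ and $\alpha p_0\le q$.

\begin{Lemma}\label{lem:smooth}
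Let $B\ge1$. Let $1+h$ be the density, with respect to $\cN_{n+1}$, of the restriction of $\nu_b$ to $\R^n\times[-B,B]$. Then, for a suitable constant $c_*$,
\begin{description}
\item{1.} $\|U_\rho h\|_2\le C(\rho^4/b+B^{-\alpha})$ if $\rho\le c_*/B$;
\item{2.} $\|U_\rho h\|_2\le3\exp(\rho^2B^2/2)$ if $\rho^2\le1/2$;
\item{3.} $\|h\|_\infty\le\tau^{-1}\exp(B^2/2)$.
\end{description}
\end{Lemma}

\proof The conditional density of $V$ given $\bar X$ is at most $1/(\tau\sqrt{2\pi})$, which proves the third claim. Put
$$
A_i'(\bar X)=\E\bigl(H_i(V)\IND_{\{|V|\le B\}}\mid\bar X\bigr).
$$
Then
\begin{equation}\label{eq:expand}
U_\rho(1+h)(x,w)=\sum_{i\ge0}\rho^i\,(U_\rho A_i')(x)\,H_i(w).
\end{equation}
Hence $\|U_\rho(1+h)\|_2^2\le\sup_{|w|\le B}\sum_i\rho^{2i}H_i^2(w)$, and the second claim follows from \eqref{eq:hermite}.

For the first claim, let $A_i(\bar X)=\E(H_i(V)\mid\bar X)$ for $i\le4$, and note that $\|A_i\|_{p_0}\le C$. For $k\le4$ define
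$$
\psi_k=\sum_{i\le k}(\Pi_{k-i}A_i)\,H_i .
$$
This is the element of the $k$-th chaos on $\R^{n+1}$ whose inner product with any polynomial in that chaos is the $\nu_b$-mean of the polynomial. Clearly $\psi_0=1$. Symmetry gives $\psi_1=\psi_3=0$, and $\psi_2=0$ because the covariance is the identity.

The fourth chaos is spanned by the functions $H_4(\inr{u,\cdot})$ with $|u|=1$. Their means are fixed multiples of fourth cumulants. Hence $\psi_4$ is $1/b$ times the corresponding function for $\nu_1$, and \eqref{eq:hyper} gives $\|\psi_4\|_2\le C/b$.

By \eqref{eq:expand},
\begin{align*}
U_\rho h-\rho^4\psi_4={}&\sum_{i\le4}\rho^i\bigl(U_\rho(A_i'-A_i)\bigr)H_i+\sum_{i\le4}\rho^i\Bigl(\sum_{k>4-i}\rho^k\Pi_kA_i\Bigr)H_i\\
&+\sum_{i\ge5}\rho^i(U_\rho A_i')H_i .
\end{align*}
Let $s=\sqrt{p_0-1}$ and $c_*=\min\{s,1/8\}$. We bound the $L_2$ norms of the three sums using \eqref{eq:hyper}, \eqref{eq:hermite} and the fact that $\|(1+|V|)^\alpha\|_{p_0}\le C$.

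Each term of the first sum has norm at most
$$
\rho^i\|H_i(V)\IND_{\{|V|>B\}}\|_{p_0}\le C\rho^iB^{i-\alpha}\le CB^{-\alpha}.
$$
Each term of the second sum has norm at most $\rho^i(\rho/s)^{5-i}\|U_sA_i\|_2\le C\rho^5$. For the third sum, note that $2\rho(1+|V|)\le1/2$ when $|V|\le B$. Its norm is therefore at most
$$
\sum_{i\ge5}2^{\alpha-i}(2\rho)^\alpha\|(1+|V|)^\alpha\|_{p_0}\le C\rho^\alpha .
$$
Finally, $\rho^5\le\rho^\alpha\le B^{-\alpha}$.
\endproof

The next lemma turns weak correlations into smoothing. It is important that the correlations are measured in the operator norm.

\begin{Lemma}\label{lem:product}
Let $\Gamma$ be a $p\times p$ correlation matrix with $\Delta=\|\Gamma-I\|_{\rm op}\le1$. Let $(V_1,\dots,V_p)$ be a centred gaussian vector in $(\R^d)^p$ with covariance $\Gamma\otimes I_d$. Then for every bounded function $h$,
$$
\Bigl|\E\prod_{i=1}^ph(V_i)\Bigr|\le\|U_{\sqrt\Delta}\,h\|_2^p .
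$$
\end{Lemma}

\proof The case $\Delta=0$ is clear. Otherwise, $\Gamma'=I+(\Gamma-I)/\Delta$ has unit diagonal and satisfies $0\le\Gamma'\le2I$. Let $(V_i')$ have covariance $\Gamma'\otimes I_d$, and let $G_1,\dots,G_p$ be independent standard gaussian vectors that are independent of $(V_i')$. Then $(\sqrt\Delta\,V_i'+\sqrt{1-\Delta}\,G_i)_{i\le p}$ has the law of $(V_i)_{i\le p}$. Integrating out the $G_i$ gives
$$
\E\prod_ih(V_i)=\E\prod_i(U_{\sqrt\Delta}\,h)(V_i'),
$$
and Theorem \ref{thm:cdp} applies.
\endproof

Fix $\beta$ with $1/\alpha<\beta<1/4$, and put $\zeta=\alpha\beta-1>0$.

\begin{Lemma}\label{lem:sphere}
Let $j$ be larger than a suitable constant and assume that $\tau\ge1/j$. Let $h$ be as in Lemma \ref{lem:smooth}, with $B=j^\beta$. For a standard gaussian $j\times(n+1)$ matrix $\mathbf G$, set
$$
R(\mathbf G)=\int_{S^{j-1}}h(\mathbf G^\top u)\,du,
$$
where $du$ is the uniform probability measure. Then for every even integer $2\le p\le30\log j$,
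$$
\|R\|_p\le C\left(\frac p{jb}+j^{-1-\zeta}\right).
$$
\end{Lemma}

\proof Let $u_1,\dots,u_p$ be independent and uniform on $S^{j-1}$. Let $\Gamma$ be their Gram matrix and put $\Delta=\|\Gamma-I\|_{\rm op}$. Then $\E R^p=\E\prod_ih(\mathbf G^\top u_i)$. Given the $u_i$, the vectors $\mathbf G^\top u_i$ have covariance $\Gamma\otimes I_{n+1}$. The standard estimate for matrices with independent subgaussian columns of fixed length \cite[Theorem 5.58]{Ver} gives
\begin{equation}\label{eq:gram}
Pr(\Delta>x)\le2\exp(Cp-cjx^2),\qquad0<x\le1 .
\end{equation}
Put $x_0=c_*^2/B^2$. We split the expectation into three parts, according to the value of $\Delta$.

By \eqref{eq:gram}, $\|\Delta^2\IND_{\{\Delta\le1\}}\|_p\le Cp/j$. Lemma \ref{lem:product} and the first part of Lemma \ref{lem:smooth} then show that the event $\{\Delta\le x_0\}$ contributes at most $C^p(p/(jb)+j^{-1-\zeta})^p$.

Next, let $x_0\le x\le1/2$. By Lemma \ref{lem:product} and the second part of Lemma \ref{lem:smooth}, the event $\{x<\Delta\le\min(2x,1/2)\}$ contributes at most
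$$
2\exp(Cp+pxB^2-cjx^2).
$$
Here $xB^2\ge c_*^2$ and $jx^2\ge c_*^2\,j^{1-4\beta}\,xB^2$. Since $p\le30\log j$ and $j$ is large, the last term in the exponent dominates. Summing over $x=2^lx_0$ gives a total of at most $\exp(-cj^{1-4\beta})$.

By the third part of Lemma \ref{lem:smooth}, the event $\{\Delta>1/2\}$ contributes at most $2j^p\exp(pB^2/2+Cp-cj/4)\le\exp(-cj)$.

The $p$-th roots of the last two contributions are at most $j^{-2}\le j^{-1-\zeta}$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:mix}.} Let $J=\lceil m^{1/10}\rceil$ and $\lambda=m^{-\zeta/10}$. For an $m\times(n+1)$ matrix $\mathbf Z$, put
$$
f(\mathbf Z)=\lambda+(1-\lambda)\,Pr_O(O\mathbf Z\in A).
$$
This function takes values in $[\lambda,1]$ and is invariant under left multiplication by orthogonal matrices. Let $a_j$ be its expectation when the rows are independent, the first $j$ rows have law $\cN_{n+1}$, and the $i$-th row has law $\nu_{b_i}$ for $i>j$. Thus
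$$
a_m=\lambda+(1-\lambda)P(A),\qquad a_0=\lambda+(1-\lambda)Q(A).
$$
The block sizes satisfy $b_j\ge(N-m)/(2\sqrt{mj})\ge(\eta/2)\sqrt{m/j}$. In particular,
\begin{equation}\label{eq:sum}
\sum_{j=1}^m\frac1{jb_j}\le\frac{4m}{N-m}\le\frac{4m}{\eta N}.
\end{equation}
For $j\le J$ we have $b_j\ge cm^{9/20}$, and Lemma \ref{lem:clt} gives
\begin{equation}\label{eq:last}
|a_0-a_J|\le CJ\,m^{1/50}\,m^{-9/50}\le Cm^{-3/50}.
\end{equation}

Now let $J<j\le m$. Take $h$ and $R$ from Lemma \ref{lem:sphere} with $b=b_j$, and note that $\tau\ge1/j$. The part of $\nu_b$ removed by the truncation has mass at most $CB^{-\alpha}=Cj^{-1-\zeta}$. Work under the law that defines $a_j$, and let $\mathbf G$ consist of the first $j$ rows. Then
$$
\bigl|a_{j-1}-a_j-\E fh(\mathbf G^\top e_j)\bigr|\le Cj^{-1-\zeta}.
$$
Both $f$ and the law of $\mathbf G$ are invariant under rotations of the first $j$ rows. Hence $e_j$ may be replaced by any unit vector, and $\E fh(\mathbf G^\top e_j)=\E fR$. Since $0\le f\le1$, H\"older's inequality and Lemma \ref{lem:sphere} yield
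\begin{equation}\label{eq:step}
|a_{j-1}-a_j|\le C\,a_j^{1-1/p}\frac p{jb_j}+Cj^{-1-\zeta}
\end{equation}
for every even $p\le30\log j$. Take $p=2$ and sum over $j$. Together with \eqref{eq:sum} and \eqref{eq:last}, this proves \eqref{eq:tv}.

To prove \eqref{eq:contig}, let $t_j=1+\log(1/a_j)$, so that $1\le t_j\le1+\log m$. Use \eqref{eq:step} with the smallest even integer $p\ge t_j$. Then $p\le2t_j\le30\log j$ and $a_j^{-1/p}\le e$. Therefore
$$
\Bigl|\frac{a_{j-1}}{a_j}-1\Bigr|\le t_jw_j,\qquad\text{where }w_j=C\left(\frac1{jb_j}+\frac{j^{-1-\zeta}}\lambda\right).
$$
Since $j^{-\zeta}\le\lambda$, we have $w_j\le C/j$, and so $t_jw_j\le1/2$. It follows that $|t_{j-1}-t_j|\le2t_jw_j$, and hence that $|\log(t_{j-1}/t_j)|\le4w_j$.

By \eqref{eq:sum} and the choice of $\lambda$, $\sum_{j>J}w_j\le C$. Thus $c\le t_J/t_m\le1/c$, which implies that
$$
a_J\le e\,a_m^{c}\qquad\text{and}\qquad a_m\le e\,a_J^{c}.
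$$
Combining these inequalities with \eqref{eq:last} gives \eqref{eq:contig}.
\endproof

We now return to a general subgaussian class.

\vskip0.3cm

\noindent{\bf Proof of \eqref{eq:upper}.} Use $\lceil N/2\rceil$ observations to compute $\hat t$. Condition on them, and assume that the event of Lemma \ref{lem:pilot} holds. Put $\theta'=\theta-\hat t$ and $Y'=Y-\inr{\hat t,X}$. Then $\E Y'X=\theta'$ and $\|Y'\|_q\le C(\sigma+r)$.

For each remaining observation $(\omega,Y)$, use fresh randomness to draw $(\eps,G)$ from its conditional law given $\omega$ in \eqref{eq:coupling}. Replace the observation by
$$
\bigl(G,\ \inr{\hat t,G}+\kappa\eps Y'\bigr)=\bigl(G,\ \inr{\theta,G}+\tilde W\bigr),\qquad\tilde W=\kappa\eps Y'-\inr{\theta',G}.
$$
The new observations are independent, and their design is standard gaussian. Since $G$ and $Y$ are conditionally independent given $(\eps,\omega)$,
$$
\E\tilde WG=\kappa\,\E\bigl(\eps Y'\,\E(G\mid\eps,\omega)\bigr)-\theta'=\E Y'X-\theta'=0 .
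$$
Moreover, both $|\theta'|$ and $\|\tilde W\|_q$ are at most $\tau:=C(\sigma+r)$.

Mix the new sample with this value of $\tau$ and with $m=\lceil N/3\rceil$. Since $\tau^2\le v\le2\tau^2$, Theorem \ref{thm:mix} applies with $L=1$ and $\eta=1/4$. Take any procedure that fails with probability at most $\delta$ in the gaussian model with noise variance at most $2\tau^2$. By \eqref{eq:contig}, it fails on the mixed sample with probability at most $C(\delta+1/m)^c$. The exceptional event of Lemma \ref{lem:pilot} adds at most $C/N$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:white}.} Proceed as above, but with $m=\lfloor c\delta N\rfloor$, so that the bound in \eqref{eq:tv} is at most $\delta/2+Cm^{-c}$. By \eqref{eq:contig} and \eqref{eq:tv}, it suffices to treat an exact sample $(G_i,Y_i)_{i=1}^m$ from the gaussian model. Subtract $\inr{\hat t,G_i}$ from the responses, so that the coefficient vector is $\theta'$.

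Let $s^2=v+|\theta'|^2\le3\tau^2$ and $\chi=\sum_iY_i^2/(ms^2)$. Let $\sigma_*^2=K\tau^2/m$ for a large constant $K$, and define
$$
Z=\hat t+\frac1m\sum_{i=1}^mY_iG_i+\Bigl(\sigma_*^2-\frac1{m^2}\sum_{i=1}^mY_i^2\Bigr)_+^{1/2}G',
$$
where $G'$ is an independent standard gaussian vector.

Given $Y_i$, the vector $G_i$ has law $\cN(Y_i\theta'/s^2,I-\theta'\theta'^\top/s^2)$. Hence, on the event $\{\chi\le2\}$, the conditional law of $Z$ given the responses is
$$
\cN\bigl(\theta+(\chi-1)\theta',\ \sigma_*^2I-\chi\theta'\theta'^\top/m\bigr).
$$
This differs from $P=\cN(\theta,\sigma_*^2I)$ only in the direction of $\theta'$. With $a=|\theta'|^2/(m\sigma_*^2)\le1/K$, the second moment of its density with respect to $P$ is
$$
M(\chi)=(1-\chi^2a^2)^{-1/2}\exp\left(\frac{am(\chi-1)^2}{1+\chi a}\right).
$$
For $x\le1$ we have $Pr(|\chi-1|>x)\le2e^{-mx^2/8}$, and therefore $\E(M(\chi)-1)\IND_{\{\chi\le2\}}\le C/K$. By the Cauchy--Schwarz inequality,
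$$
|Pr(Z\in A)-P(A)|\le(CP(A)/K)^{1/2}+2e^{-m/8}.
$$
Take $K=C/\delta^2$, and add independent gaussian noise to bring the variance up to $c_1(\sigma+r)^2/N$.
\endproof

\section{The lower bound}

The lower bound uses the same coupling in the opposite direction. It produces targets whose noise depends on the design but is orthogonal to it.

\vskip0.3cm

\noindent{\bf Proof of \eqref{eq:lower}.} Start with $2N$ observations from the gaussian model. Lemma \ref{lem:pilot} applies to the gaussian design as well. So the first $N$ observations yield $\hat t$ with $|\hat t-\theta|\le C(\sigma+r)$, outside an event of probability $C/N$. Condition on such a value of $\hat t$, and put $\theta'=\theta-\hat t$.

For each of the other observations $(G,Y)$, use fresh randomness to draw $(\eps,\omega)$ from its conditional law given $G$ in \eqref{eq:coupling}. Set
$$
\tilde Y=\inr{\hat t,X(\omega)}+\kappa\eps\bigl(Y-\inr{\hat t,G}\bigr).
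$$
Then $\omega$ has law $\mu$. The gaussian noise is centred and independent of $(G,\eps,\omega)$, so
$$
\E\tilde YX=\hat t+\kappa\,\E\inr{\theta',G}\eps X=\hat t+\E\inr{\theta',X}X=\theta .
$$
Also,
$$
\|\tilde Y-\inr{\theta,X}\|_q\le\kappa\sqrt q\,(|\theta'|+\sigma)+L\sqrt q\,|\theta'|\le c_1(\sigma+r).
$$
We have thus obtained $N$ independent observations of a target that is admissible for $\cE_\mu(N,\bar\sigma,\delta)$ and has the same $\theta$. Any procedure for that problem now gives a procedure for the gaussian model with the same loss bound and failure probability at most $\delta+C/N$.
\endproof

For the excess risk, the subgaussian assumption can often be relaxed to a norm equivalence \cite{LuM,BM}. The next result shows that this is impossible in Theorem \ref{thm:white}. For comparison, when $T=B_2^n$, $\sigma=0$ and the class is subgaussian, that theorem produces a gaussian vector with covariance $CI/N$.

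\begin{Theorem}\label{thm:nec}
For every even $q$ and every $N$ there are $n$ and an isotropic vector $X$ in $\R^n$ such that $\|\inr{t,X}\|_q\le\sqrt q\,|t|$ for all $t$, and the following is true. No randomized map of $N$ copies of $(X,\inr{\theta,X})$ has an output within total variation distance $1/10$ of $\cN(\theta,I/100)$ for every unit vector $\theta$.
\end{Theorem}

\proof Let the coordinates of $X$ be $q$-wise independent signs, defined on a space with at most $n^{Cq}$ points \cite{ABI}. The moment bound follows from Khintchine's inequality. Let $\theta$ be uniform on $\{\pm n^{-1/2}\}^n$. The sample $D$ then takes at most $K=n^{CqN}$ values. Suppose that the map exists, denote its output by $Z$, and let $n\to\infty$.

Put $\nu=\cN(0,I/100)$, and let $\theta'$ be an independent copy of $\theta$. The mixture of the measures $\cN(\theta,I/100)$ has a density with respect to $\nu$ whose second moment is $\E\exp(100\inr{\theta,\theta'})=1+o(1)$. So the law of $Z$ is within distance $1/10+o(1)$ of $\nu$. Hence there is a set $A$ on which this law is at most $2\nu$, and for which $Pr(Z\notin A)\le1/5+o(1)$.

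Call a value $d$ of the sample typical if $Pr(D=d)\ge1/(100K)$. The sample is typical with probability at least $0.99$. Given a typical value $d$, the vectors $\theta$ and $Z$ are independent. The conditional law of $\theta$ is at most $100K$ times the uniform law, and the conditional law of $Z$, restricted to $A$, is at most $200K\nu$.

The matrix $\Sigma=\E(\theta\theta^\top\mid D=d)$ has trace $1$, and Hoeffding's inequality gives $\|\Sigma\|_{\rm op}\le C\log K/n$. By the concentration of $|\Sigma^{1/2}z|$ under $\nu$,
$$
\E\bigl(\inr{Z,\theta}^2\IND_{\{Z\in A\}}\mid D=d\bigr)\le\frac1{100}\Bigl(1+C\sqrt{\|\Sigma\|_{\rm op}\log K}\Bigr)^2=\frac{1+o(1)}{100}.
$$
Therefore $Pr(\inr{Z,\theta}\ge1/2)\le0.2+0.01+0.04+o(1)$. On the other hand, this event has probability greater than $0.99$ under $\cN(\theta,I/100)$. It must then have probability at least $0.89$ for $Z$, which is a contradiction.
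\endproof

\section{Some remarks}

We first explain why three features of the results are needed.

{\it The term $r$ cannot be dropped from \eqref{eq:lower}.} Let $\Theta=T=B_2^n$ with $n$ much larger than $N$. Let $\sigma=0$ and $\ell(a,\theta)=|a-\theta_1|$. Let $X$ be $\sqrt2(g_1,0,\dots,0)$ or $\sqrt2(0,g_2,\dots,g_n)$, each with probability $1/2$. Then $\theta_1$ is recovered exactly with probability $1-2^{-N}$. With a gaussian design, randomly chosen coordinates $\theta_2,\dots,\theta_n$ act as noise of constant variance, and the error is at least $c/\sqrt N$. Below the level $\gamma_Q$, the geometry of $T$ therefore does not determine the problem.

{\it Contiguity cannot be improved to a vanishing total variation distance in Theorem \ref{thm:mix}.} Let $n=1$ and $Y=tX^3+Xg$, where $g$ is an independent standard gaussian variable. Then $\theta=3t$ and $\E W^2=1+6t^2$. At $t=0$, each observation carries Fisher information $1/3$ about $\theta$. In the gaussian model with variance $1$ it carries information $1$. If $m\ge N/2$ and $\tau\to0$, then the hypotheses $t=0$ and $t=1/\sqrt N$ are strictly easier to distinguish in the gaussian model, in the limit. No transformation of the data can reproduce that model in total variation.

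{\it Theorem \ref{thm:mix} is false for $q<4$.} The rotation preserves the sum of squares of the noise variables. In the gaussian model that sum has fluctuations of order $\sqrt m$. When a constant proportion of the blocks are singletons, this forces $\E W^4<\infty$.

Theorem \ref{thm:men} allows any $q>2$, and we do not know whether Theorem \ref{thm:main} extends to $2<q\le4$. Our failure probabilities also contain a term $N^{-c}$, with an exponent that we have not tried to optimize.

\subsection{The relation to other forms of universality}

In Le Cam's theory, nonparametric regression with independent gaussian errors is asymptotically equivalent to the white noise model \cite{BL,BCLZ,Rei}. Those theorems give a vanishing distance and lose no constants. They rely on smoothness, and equivalence can fail without it \cite{BZ}. Theorems \ref{thm:main} and \ref{thm:white} lose constant factors, but they apply to every convex subgaussian class and allow dependent noise.

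The idea that a nonlinear target under a gaussian design behaves like a noisy linear one goes back to Brillinger \cite{Bri}. For single-index targets and the generalized Lasso, it was established up to constants by Plan and Vershynin \cite{PV}, and with exact asymptotics by Thrampoulidis, Abbasi and Hassibi \cite{TAH}. Lapidoth's theorem on nearest neighbour decoding with gaussian codebooks \cite{Lap} is in the same spirit. Each of these results concerns a particular procedure. Theorem \ref{thm:mix} concerns the law of the data, and the target may depend on all the coordinates.

Several of our tools have precedents. Brennan and Bresler \cite{BB} use random rotations in reductions between statistical problems. Moment bounds for products of functions of weakly correlated gaussian variables go back to Taqqu \cite{Taq}; Lemma \ref{lem:product} is a version in which the operator norm replaces entrywise bounds. The order $1/j$ in Lemma \ref{lem:sphere} parallels second order concentration on the sphere \cite{BCG}. Lemma \ref{lem:clt} is close to the local limit theorem on Wiener space of Lanconelli and Stan \cite{LS}, who also work with Wick products.

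\end{document}
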